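# Rank Collapse in Planar Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who wants to know the delay on every path of a network can usually afford to measure only a few. How few is decided by the rank of the routing matrix if recovery must be exact, and by its effective rank if prediction is enough. Both are small in practice. Chua, Kolaczyk and Crovella left the cause of the low effective rank as an open problem.

We prove that planarity, together with independent noise in the routing weights, is a sufficient cause. In every planar network of bounded degree, with arbitrary nominal weights and $s$ arbitrarily placed hosts, the expected rank is $\tilde O(\sqrt{s\Lambda})$, where $\Lambda$ is the total link weight in units of the noise. This is optimal up to logarithms. If the noise is a fixed fraction of the average weight, a network with $n$ nodes and mean hop distance $L$ has effective rank $\tilde O(n/\sqrt L)$. Without noise, even a square grid can have effective rank $\Omega(n/\log n)$. We also show that in every network the effective rank agrees, up to a logarithm and a change of tolerance, with the number of shared segments needed to cover most of the traffic.

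## I. Introduction

Monitoring additive path metrics, such as delay, is a linear problem. The path values $y$ and the link values $x$ are related by $y=Gx$, where $G$ is the routing matrix. Chen, Bindel, Song and Katz [2] recover all of $y$ from $\operatorname{rank}(G)$ measurements, and they found experimentally that the rank for $s$ hosts grows like $s\log s$. Chua, Kolaczyk and Crovella [1] observed that the effective rank is much smaller still, and built their method of network kriging on this. They bounded the eigenvalues of $G^TG$ by link betweenness times diameter, and asked what drives the phenomenon.

The available bounds say little about a network spread over a plane, as backbone and road networks roughly are. The bound of [1] presupposes that betweenness is already concentrated. For treewidth $t$, Lin [3, App. B.1] covers all but $b$ links of every path by a family of rank $O((t+1)^2n/b)$, which is no saving on a grid. Indeed, no argument based on topology alone can give a polynomial saving there. We will see that on a grid, weights arbitrarily close to constant can give effective rank $\Omega(n/\log n)$.

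This paper shows that such examples are unstable. In any planar network, independent perturbation of the weights forces routes to merge, and the rank collapses. No symmetry, hierarchy or prior concentration of traffic is assumed.

Two earlier results are closest. Abboud, Gawrychowski, Mozes and Weimann [4] encode the distances among $s$ nodes of an *unweighted* planar graph in $\tilde O(\sqrt{sn})$ bits. They rely on integrality, and their bound is false for general weights [5]. We adapt their decomposition and prove a probabilistic substitute for integrality. Dembin, Elboim and Peled [6] prove that nearby shortest paths coalesce on the square lattice with identically distributed weights, under an assumption on the limit shape. From them we take the idea of raising the weights beside a fixed shortest path.

Section II states the rank bound and the inequality behind it. Section III derives the consequences for prediction and effective rank. Section IV gives examples showing what cannot be improved, and Section V lists what remains open. The proofs are in the appendices.

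## II. Routing Matrices: Rank under Noisy Weights

### A. Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and degrees at most $D$. Each link $e$ has a positive routing weight $w_e$, the same in both directions. The *route* $\gamma(u,v)$ is the path of least weight from $u$ to $v$, and $d(u,v)$ is its weight. Let $g(u,v)$ be the indicator vector of the directed links of this route.

For a set $S$ of $s$ hosts, the routing matrix $G_S$ has the rows $g(u,v)$ with $u,v\in S$ distinct. We write $G=G_{\mathcal V}$. The monitored metric $x$ need not be related to $w$, and it may differ between the two directions of a link.

We call the weights *noisy* if they are independent and each $w_e$ has a density $f_e$ on a half-line $[\ell_e,\infty)$, $\ell_e\ge0$, on which $\ln f_e$ is 1-Lipschitz. One example is an arbitrary nominal weight plus a standard exponential variable. Another is a nominal weight plus standard Laplace or logistic noise, conditioned to be positive. Rescaling all weights changes no route, so the constant 1 only says that weights are measured in units of the noise. Routes are almost surely unique.

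The *length* of a subgraph $H$ is $\Lambda(H)=\sum_{e\in H}E[w_e]$. Put
$$\Lambda=\Lambda(\mathcal G),\qquad W=\Lambda/n .$$
In a planar network, $W=O(1)$ when the noise is a fixed fraction of the average weight. The Lipschitz condition gives $f_e(t)\le P(w_e>t)$, and hence
$$f_e\le1,\qquad E[w_e]\ge1. \tag{1}$$

Hosts are fixed independently of the noise. The letter $C$ and the constants in $O(\cdot)$ are absolute, while $\tilde O$ hides powers of $D$ and $\log n$.

### B. Reduced Rank

For a planar network the obvious bound on the rank is $O(\min\{s^2,n\})$, and suitable weights attain it. Our main result is that noisy weights of moderate size do much better.

**Theorem II.1.** *If $\mathcal G$ is planar and its weights are noisy, then for every set $S$ of $s$ hosts,*
$$E[\operatorname{rank}G_S]\le CD^2(\log n)^{7/2}\sqrt{s\Lambda}. \tag{2}$$

The proof is in Appendix C. When $W=O(1)$, exact monitoring of all $s(s-1)$ paths thus takes $\tilde O(\sqrt{sn})$ measurements. For $s=\sqrt n$ this is about $n^{3/4}$, against a worst case of order $n$.

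A moderate number of crossing links does no harm. Suppose that deleting $c$ links makes $\mathcal G$ planar. Make their ends hosts and cut the routes at these links. Then (2) holds with $s+2c$ in place of $s$ and with $2c$ added to the right side.

There is a second bound, which is better when the hosts are cheap to connect.

**Proposition II.2.** *Under the same assumptions, if $S$ lies on a fixed tree $T\subseteq\mathcal G$, then*
$$E[\operatorname{rank}G_S]\le CD^2(\log n)^4\Lambda(T).$$

The proof is in Appendix B. The routes are free to leave $T$. For example, take the $s$ boundary nodes of a square grid whose links have bounded mean weight. The rank is then $O(s\log^4s)$, although the grid has order $s^2$ links. This is near-linear growth of the kind measured in [2].

### C. Connection to Four-Point Differences

Linear dependence among routes can be read from distances. For nodes $u,u',v,v'$, put
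$$\Delta=d(u,v')+d(u',v)-d(u,v)-d(u',v').$$
The next result does not need planarity.

**Proposition II.3.** *Let $H$ be any connected graph with at most $n$ nodes, degrees at most $D$, and noisy weights. Put $K=512D^2\lceil3\log_2n\rceil^3$. For any four nodes, $\Delta=0$ almost surely implies*
$$g(u,v')+g(u',v)=g(u,v)+g(u',v'), \tag{3}$$
*and*
$$P(\Delta\ne0)\le4P(|\Delta|\ge4/K)+4n^{-2}\le K\,E|\Delta|+4n^{-2}. \tag{4}$$

The proof is in Appendix A. The link between $\Delta=0$ and the meeting of shortest paths is familiar; see, for example, [7]. The new content is (4). An integer-valued variable satisfies $P(\Delta\ne0)\le E|\Delta|$, and (4) says that noisy real weights behave in nearly the same way.

The isolation lemma [8] also concerns near-ties, but it gives an additive bound with a factor polynomial in the size of the graph. Inequality (4) is a relative bound with a polylogarithmic factor. It remains useful when $P(\Delta\neq0)$ is of order $1/n$.

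Planarity enters afterwards. It makes long sums of the quantities $|\Delta|$ telescope, so that their average is small. By (4) most of them are then exactly zero, and each zero supplies a relation (3) among rows.

## III. Prediction of End-to-End Properties

### A. Path Selection and Effective Rank

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G^TG$. The *effective rank* $k_\varepsilon$ is the least $k$ such that
$$\sum_{j>k}\lambda_j\le\varepsilon\sum_j\lambda_j .$$
Equivalently, it is the least rank of a matrix within squared Frobenius distance $\varepsilon\|G\|_F^2$ of $G$. The actual rank of $G$ is at least $n-1$, because the routes from one node are linearly independent. Let $L$ be the mean hop distance between distinct nodes.

**Theorem III.1.** *Let $\mathcal G$ be planar with noisy weights, and let $b\ge1$ be an integer. One can select a set of routes, of expected size at most*
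$$CD^2(\log n)^4\,n\sqrt{W/b},$$
*such that every row of $G$ is a vector in their span plus the indicator of at most $2(b-1)$ links. Consequently, for $0<\varepsilon<1$,*
$$E[k_\varepsilon]\le CD^2(\log n)^4\,n\sqrt{\frac{W}{\varepsilon L}}. \tag{5}$$

The proof is in Appendix D. The selection samples landmark nodes at random, as in [9], and keeps a basis of the routes between them. It needs no planar embedding.

The guarantee holds for every path simultaneously. Fix the routing, and suppose the link values have known means and covariance at most $\sigma^2I$. Then the best linear predictor of any summary $l^Ty$ from the selected routes has mean-squared error at most $2b\sigma^2\|l\|_1^2$.

### B. Characterization of Effective Rank

The intuition offered in [1] is that paths are squeezed through common parts of the network. If the common parts are taken to be segments, this is a complete explanation in every network, up to a logarithm.

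Say that a route $Q$ *covers* the incidence of a link $e$ with a route $P$ if $e\in Q\subseteq P$. Let $\kappa_\varepsilon$ be the least number of routes that cover all but an $\varepsilon$ fraction of the incidences.

**Proposition III.2.** *In any network with unique routes, for $0<\varepsilon<1$,*
$$k_{5\varepsilon}\le\lceil1/\varepsilon\rceil\,\kappa_\varepsilon,\qquad \kappa_{4\varepsilon}\le1+\frac{(1+\ln n)\,k_\varepsilon}{\varepsilon^2}.$$

The proof is in Appendix D. It uses a fourth-moment count of the type found in [10], [11]. Together with (5), the proposition shows that for fixed $\varepsilon$ and $W$, most traffic in a noisy planar network travels along $\tilde O(n/\sqrt L)$ shared segments.

## IV. Sharpness and the Role of the Assumptions

### A. Optimality of the Rank Bound

**Proposition IV.1.** *For all integers $k,t\ge1$ there is a planar network with noisy weights, $D\le4$, $s=2kt$ hosts and $\Lambda=O(sk^2\log n)$, for which $E[\operatorname{rank}G_S]\ge sk/4$.*

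The rank is thus $\Omega(\sqrt{s\Lambda/\log n})$ throughout the range from order $s$ to order $s^2$. The construction, given in Appendix E, adapts the weighted grid of [5].

### B. Planarity

Theorem II.1 fails for general graphs of bounded degree. Take hosts $a_1,\dots,a_p,b_1,\dots,b_p$, each the root of a complete binary tree with $p$ leaves and nominal weights zero. Join leaf $j$ of $a_i$ to leaf $i$ of $b_j$ by a link of nominal weight $A=2(1+2\log_2p)\ln n$. Add exponential noise to all links.

With probability at least $1/2$, no noise term exceeds $2\ln n$. The direct path from $a_i$ to $b_j$ then weighs at most $2A$, and every other path weighs at least $3A$. So the rank is at least $p^2$, whereas $\sqrt{s\Lambda}=\tilde O(p^{3/2})$.

### C. Noise

**Proposition IV.2.** *Let $m\ge2$ be a power of two. The $m\times m$ grid has weights in $[1,1+1/m]$, with unique routes, for which $k_{1/8}=\Omega(n/\log n)$.*

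The routes are the digital line segments of [12]. Such bit-reversal paths, and the count of paths through two given links, are also used in [11]. The proof is in Appendix E. By (5), adding exponential noise of any fixed positive size reduces the expected effective rank of this network to $\tilde O(n^{3/4})$.

## V. Discussion

For planar networks with long routes, low effective rank needs no special design. It follows from noise in the weights, and it takes the form of shared segments.

The results are asymptotic, and their constants are too large to predict the spectra of the particular networks measured in [1]. They do not cover noise of bounded support. Theorem II.1 is sharp in terms of $s$ and $\Lambda$, but we do not know the best exponent when $W$ is bounded, either there or in (5).

The main open question is whether long routes and noisy weights force low effective rank in every network of bounded degree. Propositions II.3 and III.2 already hold in that generality.

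## Appendix A. Proof of Proposition II.3

Write $\gamma=\gamma(u,v)$ and $\gamma'=\gamma(u',v')$. If these routes share a node, exchanging their tails there gives walks from $u$ to $v'$ and from $u'$ to $v$, so $\Delta\le0$. Thus $\Delta>0$ implies that $\gamma$ and $\gamma'$ are disjoint.

Almost surely the weights satisfy no nontrivial linear relation with integer coefficients. If $\Delta=0$, the two pairs of routes therefore use the same links. Then $\gamma(u,v')$ runs from $\gamma$ to $\gamma'$ within their union, so $\gamma$ and $\gamma'$ meet. The walks obtained by exchanging tails have the least possible total weight, so they are the routes. This proves (3).

For (4), set
$$r=\lceil3\log_2n\rceil,\quad\theta=\frac1{2D},\quad\delta=\frac{\theta}{16r},\quad m=2Dr^2,\quad\eta=\frac{\delta}{2m}=\frac4K.$$
Suppose $v'\notin\gamma$. An *exit* is a link $e=ab$ with $a\in\gamma$ and $b\notin\gamma$. Its *cost*, possibly infinite, is
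$$c_e=d(u,a)+w_e+d_{H-\gamma}(b,v'),$$
where $H-\gamma$ is obtained by deleting the nodes of $\gamma$. Looking at the last node of $\gamma$ on $\gamma(u,v')$ shows that
$$M:=\min_ec_e=d(u,v').$$
Let $N$ be the number of exits with $c_e\le M+\delta$.

*Step 1: few exits are nearly optimal.* We show that
$$P(v'\notin\gamma,\ N>m)\le2n^{-2}. \tag{6}$$

Call a link *low* if $w_e<\ell_e+\theta$. By (1), the probability that some path of $r$ links is entirely low is at most $nD^r\theta^r\le n^{-2}$.

Fix a path $\Gamma=(a_0,\dots,a_\nu)$ from $u$ to $v$ that avoids $v'$, and condition on the weights of all links outside it. Number its links so that link $i$ ends at $a_i$. Let $f$ be the joint density of their weights $w=(w_1,\dots,w_\nu)$. When $\gamma=\Gamma$, the cheapest exit at $a_i$ costs
$$c_i(w)=w_1+\dots+w_i+h_i,$$
where $h_i$ is fixed by the conditioning.

Let $\mathcal A$ be the set of $w$ for which $\gamma=\Gamma$. Let $\mathcal B\subseteq\mathcal A$ be the set where, in addition, $N>m$ and no $r$ consecutive links of $\Gamma$ are all low. It suffices to prove $P(\mathcal B)\le n2^{-r}P(\mathcal A)$, since averaging and summing over $\Gamma$ then gives (6).

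For $w\in\mathcal B$, more than $2r^2$ indices satisfy $c_i(w)\le M+\delta$. By a fixed rule, choose $i_0<\dots<i_r$ among them with $i_k-i_{k-1}\ge2r$. For $1\le k\le r$, also choose a link $e_k\in(i_k-r,i_k]$ that is not low.

Given $z\in[\theta/2,\theta]^r$, obtain $\tilde w$ by subtracting $z_k$ from the weight of $e_k$ for each $k$. The new weights stay in their supports, and lowering weights on a route keeps it the route. Hence
$$\tilde w\in\mathcal A,\qquad f(w)\le e^{r/2}f(\tilde w).$$

We claim that $\tilde w$ nearly determines this modification. Put $t_k=z_1+\dots+z_k$, with $t_0=0$. Put $j_0=i_0$ and $j_k=\min\{e_k+r,\nu\}$ for $k\ge1$, and define
$$\mu_k=\min_{i\le j_k}c_i(\tilde w).$$
We have $i_k\le j_k$ for all $k$, and $j_k<e_{k+1}$ for $k<r$. Therefore
$$M-t_k\le\mu_k\le M-t_k+\delta. \tag{7}$$

For $i<e_k$ we have $c_i(\tilde w)\ge M-t_{k-1}\ge\mu_{k-1}-\delta$. On the other hand, $z_k>2\delta$ gives
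$$c_{i_k}(\tilde w)\le M-t_k+\delta<\mu_{k-1}-\delta .$$
So the first index $i$ with $c_i(\tilde w)<\mu_{k-1}-\delta$ lies in $[e_k,e_k+r)$. Given $\tilde w$ and $j_{k-1}$, this leaves at most $r$ possibilities for $e_k$, and $e_k$ determines $j_k$.

It follows that at most $nr^r$ sequences $(i_0,e_1,\dots,e_r)$ are compatible with a given $\tilde w$. For each of them, (7) places $z_k$ within $\delta$ of $\mu_{k-1}-\mu_k$, so the compatible vectors $z$ have volume at most $(2\delta)^r$.

For a fixed sequence and fixed $z$, the map $w\mapsto\tilde w$ is a translation. Integrating over $w$ and $z$ gives
$$(\theta/2)^rP(\mathcal B)\le e^{r/2}\,nr^r(2\delta)^rP(\mathcal A).$$
Since $4\sqrt e\,r\delta/\theta=\sqrt e/4<1/2$, this proves (6).

*Step 2: those exits can be raised together.* On the event $\mathcal F=\{\Delta>0,\ N\le m\}$, define a map $\Phi$ of the weights. For each exit with $c_e\le M+\delta$, increase $w_e$ by
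$$\eta\left(1-\frac{c_e-M}{\delta}\right),$$
and leave all other weights alone.

The routes $\gamma$ and $\gamma'$ are disjoint, so no exit lies on either. Both remain routes, with the same weights. The exit costs in $[M,M+\delta]$ are mapped affinely onto $[M+\eta,M+\delta]$, and the others do not change. So $d(u,v')$ increases by exactly $\eta$, while $d(u',v)$ does not decrease. Hence $\Delta\ge\eta$ on $\Phi(\mathcal F)$.

The map is injective. From the new weights we recover $\gamma$, then $M$ as the new minimum cost less $\eta$, and then the set of modified exits and their old costs.

Partition $\mathcal F$ according to $\gamma$, the cheapest exit $e_0$, the set of modified exits, and the shortest paths to $v'$ in $H-\gamma$. On each part $\Phi$ is affine and triangular. It fixes the unmodified weights and translates $w_{e_0}$. It sends each other modified weight $w_e$ to $(1-\eta/\delta)w_e$ plus a function of $w_{e_0}$ and the unmodified weights. Its Jacobian is therefore
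$$(1-\eta/\delta)^{N-1}\ge1-m\eta/\delta=1/2 .$$
The density at the image is at least $e^{-m\eta}\ge1/2$ times the original density. Thus $P(\mathcal F)\le4P(\Delta\ge\eta)$.

With (6), this gives $P(\Delta>0)\le4P(\Delta\ge\eta)+2n^{-2}$. Exchanging $v$ and $v'$ changes the sign of $\Delta$. Adding the two bounds and applying Markov's inequality proves (4). ∎

## Appendix B. Proof of Proposition II.2

The *dimension* of a family of routes means the dimension of the span of their vectors. Adding all their reversals at most doubles it. Every subgraph chosen in this appendix and the next is independent of the noise.

**Lemma B.1.** *Let $H$ be a subgraph of $\mathcal G$, let $T$ be a tree in $H$, and let $X$ be a set of nodes of $H$ outside $T$. Suppose $X$ can be made connected by adding edges between its nodes while keeping $H$ planar. Let $\partial$ be the number of links of $H$ with exactly one end in $X$. Then the routes that lie in $H$, start in $T$, and meet $X$ exactly in their last node have expected dimension at most*
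$$2\partial+5K\Lambda(T).$$

*Proof.* Let $H'$ be the component of $H-X$ that contains $T$. In this proof $d$ and $g$ refer to shortest paths in $H'$. Make $X$ connected, contract it to a node $x^*$, and discard loops and parallel edges. List the neighbors $v_1,\dots,v_p$ of $x^*$ in $H'$ in their cyclic order around $x^*$. Then $p\le\partial$, and we may assume $p\ge1$.

Fix a link $uu'$ of $T$, and put $\phi(v)=d(u,v)-d(u',v)$. Then $|\phi|\le w_{uu'}$. By the triangle inequality, $\phi$ does not increase along a shortest path toward $u$, and it does not decrease along one toward $u'$. So for every $t$, each of the sets $\{\phi\le t\}$ and $\{\phi>t\}$ is empty or connected in $H'$.

Two disjoint connected sets cannot alternate at four neighbors of $x^*$ in a plane graph. The sequence $\phi(v_1),\dots,\phi(v_p)$ therefore crosses each level $t$ at most twice. Integrating over $t$ gives
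$$\sum_{j<p}|\phi(v_{j+1})-\phi(v_j)|\le4w_{uu'}.$$

The $j$th term is $|\Delta|$ for the nodes $u,u',v_j,v_{j+1}$. Apply Proposition II.3 in $H'$, sum over $j$ and the links of $T$, and use (1). The expected number of nonzero vectors
$$g(u,v_{j+1})+g(u',v_j)-g(u,v_j)-g(u',v_{j+1}) \tag{8}$$
is at most $(4K+2)\Lambda(T)$.

Fix a root $u_0$ of $T$. Take the vectors (8), the $p$ vectors $g(u_0,v_j)$, and the at most $\Lambda(T)$ vectors $g(u,v_1)$ with $u\in T\setminus\{u_0\}$. By induction along $T$ and in $j$, they span every $g(u,v_j)$ with $u\in T$. Each route in the statement is one of these paths followed by one of $\partial$ directed links. The expected total is at most $2\partial+(4K+3)\Lambda(T)$. ∎

To prove the proposition, cut each route at every node of $T$. The resulting routes meet $T$ only at their two ends.

Decompose $T$ recursively. From each subtree $T'$ with at least two nodes, delete a node that leaves components $T_i$ of at most half the size. For each $i$, apply Lemma B.1 with $H=\mathcal G$, the tree $T_i$, and the connected set $X=T'\setminus T_i$. There are at most $D$ components, and $\partial\le D|T'|\le2D\Lambda(T')$. The total for $T'$ is thus at most $6K\Lambda(T')$.

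Every one of the cut routes is counted, up to reversal, at the last subtree that contains both its ends. The subtrees at each depth are disjoint, and there are $O(\log n)$ depths. So the routes between nodes of $T$ have expected dimension
$$O(K\Lambda(T)\log n), \tag{9}$$
as required. ∎

## Appendix C. Proof of Theorem II.1

We need separators that consist of a few short trees and a few other nodes. The construction follows the slicing idea of [4].

We use one fact from Lipton and Tarjan [13, proof of Lemma 2]. Given a planar graph with nonnegative node weights and a rooted spanning tree, there are two tree paths from the root whose deletion leaves no component with more than $2/3$ of the weight.

**Lemma C.1.** *Let $R$ be a connected plane subgraph containing at least one host, and let $q\ge1$ be an integer. There are at most three disjoint trees in $R$, called walls, of total length at most $2\Lambda(R)/q$, and at most $4q$ further nodes, called portals, with the following properties.*

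*(a) Deleting the walls and portals leaves no component with more than $2/3$ of the hosts of $R$.*

*(b) The set of portals is the union of two sequences. In each sequence, consecutive nodes lie on a common face of $R$, and different consecutive pairs use different faces.*

*Proof.* If $R$ is a single node, make it a wall. Otherwise form $R^+$ by placing a new node in each face and joining it to every corner of that face. Every face of $R^+$ is a triangle.

Run breadth-first search from a node $o$ of $R$, using only the new edges. Nodes of $R$ have even depth, and the depths of the ends of a link differ by at most two. Let $V_i$ be the set of nodes of depth $2i$. A *region at level $i$* is a component $U$ of the subgraph of $R^+$ induced by the nodes of depth greater than $2i$. Its set $N(U)$ of outside neighbors lies in $V_i$.

The induced graph $R[N(U)]$ is connected, by a standard parity argument (compare [14]). Suppose $N(U)$ splits into nonempty sets $A_1,A_2$ with no link between them. Every face of $R^+$ then has zero or two edges between $U$ and $A_1$. Faces generate the cycle space, so every closed walk uses such edges an even number of times. But consider a walk from $A_1$ through $U$ to $A_2$ that returns along the search tree. It uses exactly one, a contradiction.

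Call a region *heavy* if it contains more than half of the hosts of $R$. If no region at level 0 is heavy, the single wall $\{o\}$ suffices. Otherwise let $i^*$ be the last level with a heavy region. The graphs $R[V_i]$ are disjoint, so there are levels
$$a\in(i^*-q,\,i^*],\qquad b\in(i^*,\,i^*+q]$$
such that $R[V_a]$ and $R[V_b]$ each have length at most $\Lambda(R)/q$. Here we take $a=0$ if $i^*<q$. Let $U$ be the heavy region at level $a$.

Let $Q_1,Q_2$ be the Lipton–Tarjan paths in the search tree of $R^+$, with unit weight on each host. If $Q_j$ goes deeper than $2b$, its deeper part lies in one region $U_j$ at level $b$, and we put $N_j=N(U_j)$. Otherwise put $N_j=Q_j\cap V_b$.

As walls, take spanning trees of the components of $R[N(U)]\cup R[N_1]\cup R[N_2]$. As portals, take the nodes of $R$ on $Q_1\cup Q_2$ with depth strictly between $2a$ and $2b$. The size bounds follow, and (b) holds because each $Q_j$ alternates between nodes and faces of $R$.

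A remaining component lies either inside or outside each of $U,U_1,U_2$. If it lies outside $U$, or inside some $U_j$, it has at most half of the hosts. Otherwise it misses $Q_1\cup Q_2$ and has at most $2/3$ of them. ∎

*The recursion.* Fix a plane embedding and an integer $q$. The only *piece* of depth 0 is $\mathcal G$. Apply Lemma C.1 to each piece, and let its children be the remaining components that contain hosts.

There are $h=O(\log n)$ depths. At each depth the pieces are disjoint induced subgraphs, and there are at most $s$ of them. So there are at most $3hs$ walls, all disjoint, and their total length $A$ satisfies
$$A\le2h\Lambda/q. \tag{10}$$
By (1), the walls have at most $A+3hs$ nodes.

*A spanning family.* For each piece $R$, take the following routes and their reversals.

1. Routes between a host in $R$ and a portal of $R$.
2. Routes between two nodes of the same wall of $R$.
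3. Routes from a wall $Z$ of $R$ to a different wall $Z'$, of $R$ or of an ancestor, that meet $Z'$ only in their last node and have all other nodes in $R$.
4. Routes that start on a wall of $R$ or of an ancestor, have all other nodes in $R$, and meet the portals of $R$ exactly in their last node.

Call a route *$R$-admissible* if it ends at a host in $R$, starts at a host in $R$ or on a wall of a proper ancestor, and has all nodes after the first in $R$. We show that these families span all admissible routes, by induction from the deepest pieces upward.

If an admissible route starts at a host in $R$ and meets a portal of $R$, it is the sum of two routes of family 1. In every other case, remove the part after its first portal of $R$, if it has one. That part is in family 1. Cut the remainder at every node on a wall of $R$.

A resulting segment with both ends on walls is in family 2 or 3. A segment from a wall to the portal is in family 4. Any other segment has an end that is a host in a child $R'$, and it lies in $R'$ apart from possibly one end on a wall. Up to reversal it is $R'$-admissible. This completes the induction. Taking $R=\mathcal G$ shows that the four families span the rows of $G_S$.

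*Counting.* We sum the expected dimensions over all pieces, ignoring the factor two for reversal.

Family 1 has at most $4hqs$ routes. Family 2 contributes $O(KA\log n)$ by (9).

For family 3, apply Lemma B.1 with $H=\mathcal G[R\cup Z']$, $T=Z$ and $X=Z'$. Each $Z$ has at most $3h$ partners $Z'$. A link at a given wall node is counted in the terms $\partial$ at most three times per depth. The contribution is at most
$$15hKA+6hD(A+3hs).$$

For family 4, put $\tau=Dq/K$, and partition the nodes of each wall into subtrees of length at most $\tau$, called *chunks*. To do so, root the wall. While its length exceeds $\tau$, take a lowest node whose subtree has length greater than $\tau$, and detach the subtrees of its children. Each step creates at most $D$ chunks and removes length greater than $\tau$. The total number of chunks is therefore at most
$$J=3hs+KA/q .$$

We need only the pairs $(T,R)$ in which the chunk $T$ belongs to a wall of $R$, or belongs to a wall of a proper ancestor and is adjacent to $R$. There are at most $J$ pairs of the first kind. For the second kind, fix a depth, and contract the pieces of that depth and the chunks of smaller depth. Their adjacencies form a simple bipartite planar graph, which has at most $2(J+s)$ edges. So there are $O(hJ)$ pairs in all.

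For each pair take $H=\mathcal G[R\cup T]$. If $T$ is outside $R$, it lies in one face of $R$, together with all links of $H$ outside $R$. Break each of the two portal sequences at that face, if the sequence uses it. In either case the portals are covered by at most four sets $X$, each of which can be made connected by drawing edges in distinct empty faces. Their values of $\partial$ sum to at most $4Dq$.

Lemma B.1 bounds the contribution of the pair by $8Dq+20K\tau=28Dq$. Family 4 therefore contributes
$$O(hJDq)=O(h^2Dqs+hDKA).$$

Adding the four contributions and using (10), we obtain
$$E[\operatorname{rank}G_S]=O\!\left(D\log^2n\,\Big(qs+\frac{K\Lambda}{q}\Big)\right).$$
Since $K\Lambda\ge s$, the choice $q=\lceil\sqrt{K\Lambda/s}\,\rceil$ gives $O(D\log^2n\,\sqrt{Ks\Lambda})$. This is (2). ∎

## Appendix D. Proofs of Theorem III.1 and Proposition III.2

*Theorem III.1.* Put each node in $S$ independently with probability $\min\{1,4(\ln n)/b\}$, independently of the weights. There are at most $n^2$ routes. So with probability at least $1-n^{-2}$, every route with $b$ nodes meets $S$.

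In that event, select a basis of the rows of $G_S$. Otherwise select all routes, which adds at most 1 to the expected size. The size bound follows from Theorem II.1 and $E\sqrt{|S|}\le\sqrt{4n(\ln n)/b}$.

In the first event, the part of a route between its first and last nodes in $S$ lies in the selected span. At most $b-1$ links remain at each end. A route that misses $S$ has fewer than $b$ nodes. This proves the first assertion.

Now take $b=\lfloor\varepsilon L/2\rfloor+1$. The squared error is at most $\varepsilon L$ in each row, and the rows of $G$ have mean squared norm at least $L$. This proves (5). ∎

*Proposition III.2.* Let $F=\|G\|_F^2$, the number of incidences.

For the first inequality, take an optimal covering family. Cut each member $Q$ into at most $\lceil1/\varepsilon\rceil$ blocks of at most $\lceil\varepsilon|Q|\rceil$ links. For a route $P$, choose a minimal collection of members contained in $P$ that covers its covered links. No link lies in three of them, so together they have at most $2|P|$ links, counted with multiplicity.

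Shrink these members to disjoint intervals with the same union. An interval in $Q$ is a union of blocks and at most $2\varepsilon|Q|$ other links. Hence sums of blocks approximate the rows of $G$ with total squared error at most $\varepsilon F+4\varepsilon F$.

For the second inequality, let $k=k_\varepsilon$, and let $\Pi$ be the orthogonal projection onto the top $k$ right singular vectors of $G$. We choose covering routes greedily. Let $R$ be the zero-one matrix of incidences not yet covered, and suppose $\|R\|_F^2=\rho F$ with $\rho>4\varepsilon$. Then
$$\langle R\Pi,G\rangle=\langle R,G\rangle-\langle R,G-G\Pi\rangle\ge\rho F-\sqrt{\rho\varepsilon}\,F\ge\rho F/2 .$$
By Cauchy–Schwarz,
$$\sqrt k\,\|R^TR\|_F\ge\|R\Pi\|_F^2\ge\rho^2F/4. \tag{11}$$

Let $t$ be the largest number of new incidences that one route covers. Since routes are unique and weights are symmetric, all routes through two directed links $e,f$ traverse them in the same order and share the segment between them.

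If $R_{Pe}=R_{Pf}=1$, let $j_P(e,f)$ be the number of uncovered links of $P$ on this segment, including $e$ and $f$. Then $\sum_Pj_P(e,f)\le t$, so Cauchy–Schwarz gives
$$(R^TR)_{ef}^2\le t\sum_P\frac1{j_P(e,f)}.$$
For fixed $P$ and $e$, the sum of $1/j_P(e,f)$ over $f$ is at most $2(1+\ln n)$. Thus $\|R^TR\|_F^2\le2t\rho F(1+\ln n)$, and (11) yields
$$t\ge\frac{\rho^3F}{32k(1+\ln n)}.$$

Each greedy step therefore increases $\rho^{-2}$ by at least $1/(16k(1+\ln n))$. The process stops once $\rho^{-2}\ge1/(16\varepsilon^2)$, which gives the stated bound. ∎

## Appendix E. Proofs of Propositions IV.1 and IV.2

*Proposition IV.1.* Take $t$ copies of the grid $\{0,\dots,k\}^2$, joined in a chain at their corners by bridges of nominal weight zero. In each copy the hosts are $(i,0)$ for $0\le i<k$ and $(k,j)$ for $1\le j\le k$.

Put $\nu=2\ln n$ and $M=3\nu$. Give vertical links nominal weight $2Mk$, give horizontal links in row $j$ nominal weight $M(k-j)$, and add standard exponential noise. Then $\Lambda=O(sk^2\log n)$. There are at most $2n$ links, so with probability at least $1/2$ no noise term exceeds $\nu$. Assume this event.

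We claim that the route from $(i,0)$ to $(k,j)$ goes up to row $j$ and then right. A path whose highest row is $j+a$, with $a\ge1$, has nominal weight greater by at least $4Mka-Mka>2k\nu$. So the route stays in rows $0,\dots,j$.

On these rows, let $\psi(v)$ be the weight of the path from $v$ up to row $j$ and then right to $(k,j)$. Across a vertical link, or a link of row $j$, the change in $\psi$ equals the weight of the link. Across a horizontal link in a row $j'<j$, the change is at most
$$M(k-j)+\nu+(j-j')\nu\le M(k-j'),$$
which is at most the weight of the link. Hence no path in these rows from $v$ to $(k,j)$ weighs less than $\psi(v)$. This proves the claim.

Among these $k^2$ routes, the link from $(i,j)$ to $(i+1,j)$ is used exactly by those from $(i',0)$ to $(k,j)$ with $i'\le i$. The corresponding submatrix is triangular with unit diagonal. So the rank is at least $tk^2=sk/2$ with probability at least $1/2$. ∎

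*Proposition IV.2.* Use the nodes $\{0,\dots,m-1\}^2$. For $0\le t<2m$ with binary expansion $\sum_at_a2^a$, put $\theta_t=\sum_at_a2^{-a-1}$. Give horizontal links weight 1, and give the link from $(i,j)$ to $(i,j+1)$ weight $1+\theta_{i+j}/m$. Break any ties by a sufficiently small perturbation. All routes have the minimum number of hops.

Let $G'$ consist of the rows $g(u,v)$ with $u\le v$ in both coordinates. Put $B'=G'^TG'$ and $F'=\|G'\|_F^2$. By the symmetry of hop distances, $F'\ge\|G\|_F^2/4=\Omega(m^5)$.

Such a route leaves each diagonal $i+j=t$ along its way once, and it takes its upward steps where $\theta_t$ is smallest. So there is a multiple $\alpha\in[0,1]$ of $1/(2m)$ such that the route steps up exactly when $\theta_t<\alpha$. This threshold and any one link determine a maximal staircase path that contains the route.

Suppose $e$ and $f$ are the first and last links of a segment with $a$ links. All routes of $G'$ through both agree on this segment. Its diagonals include an aligned dyadic block of at least $a/4$ integers, on which the values $\theta_t$ are equally spaced through $[0,1)$. So the segment confines $\alpha$ to an interval of length at most $4/a$, which leaves at most $10m/a$ values. Each staircase has at most $4m^2$ subpaths. Hence $B'_{ef}\le40m^3/a$, and
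$$\|B'\|_F^2=\sum_P\sum_{e,f\in P}B'_{ef}=O(F'm^3\log m).$$

Let $k=k_{1/8}$. Then $G'$ is within squared distance $F'/2$ of a matrix of rank at most $k$. The top $k$ eigenvalues of $B'$ therefore sum to at least $F'/2$, so $F'^2/4\le k\|B'\|_F^2$. This gives $k=\Omega(m^2/\log m)$. ∎
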